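# Classical solutions and convergence for stochastic differential variational inequalities with continuous P₀-functions: a sharp condition on the noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an ordinary differential equation driven by the mean solution of a random variational inequality whose leading operator is a continuous $P_0$-function on a product of convex sets. The other data are Lipschitz, and the inequality is assumed solvable with integrable linear growth. We prove that a classical solution exists if each block of the random right-hand side, given the operator and the other blocks, charges no multiplicity set of a monotone operator. For scalar blocks this means only that there are no conditional atoms. For additive noise, the condition is also necessary for classical solvability of the whole class of problems.

Under the same assumptions, the sample average and time-stepping approximations converge almost surely to the solution set in $W^{1,\infty}$, without regularization. An exponential moment makes the deviation probabilities exponentially small. The error is of order $h+v^{-1/2}$ (step $h$, sample size $v$) for scalar blocks, bounded constants, a Hölder operator, Hölder conditional distribution functions and a locally Lipschitz mean field. If the operator is only continuous, the sampling error can decay arbitrarily slowly.

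**Mathematics Subject Classification (2020).** 90C33, 90C15, 47H05

**Keywords.** Stochastic differential variational inequality, $P_0$-function, generic uniqueness, sample average approximation, time-stepping

## 1. Introduction

Differential variational inequalities [1, 16] describe a state that evolves under an equilibrium constraint. When the equilibrium depends on a random scenario and the state responds to its mean, one obtains a stochastic differential variational inequality (SDVI).

Let $\xi$ be a random vector with values in a Borel set $\Xi$, let $Q=[0,T]\times\mathbb R^n$, and let $K\subseteq\mathbb R^m$ be closed and convex. Given $f:Q\to\mathbb R^n$, $B:Q\times\Xi\to\mathbb R^{n\times m}$, $G:Q\times\Xi\to\mathbb R^m$ and $F:\Xi\times K\to\mathbb R^m$, we consider

$$
\begin{cases}
\dot x(t)=f(t,x(t))+\mathbb E\big(B(t,x(t),\xi)\,y(t,\xi)\big),\\
y(t,\xi)\in\Phi(t,x(t),\xi):=\mathbf{SOL}\big(K,G(t,x(t),\xi)+F(\xi,\cdot)\big),\\
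x(0)=x_0,\qquad t\in[0,T].
\end{cases}\tag{1.1}
$$

Here $\mathbf{SOL}(K,H)$ is the set of $y\in K$ with $(z-y)^TH(y)\ge0$ for all $z\in K$. The closest earlier results are the following.

(i) Guan, Nguyen and Peng [11] extended the linear theory of Luo, Wang and Zhao [13] to (1.1). For a Lipschitz uniform $P$-function satisfying a contraction condition, they obtain a unique solution and exponential convergence of the sample average approximation (SAA) [11, Theorems 3.4, 4.4]. Their Theorems 4.3 and 4.6 identify subsequential limits as solutions, provided the averaged responses converge strongly. For a continuous $P_0$-function they state local weak existence [11, Theorem 3.7] and refer to regularization [6, 13] for approximation. The proof of that theorem treats $\Phi$ as convex-valued, which can fail (Example 1.1), and we do not use it.

(ii) Chen and Shen [5] obtain classical solutions and exponential SAA convergence when the scenario response is single-valued and its mean is locally Lipschitz. Chen, Guo and Wang [4] obtain weak solutions for convex scenario problems and classical ones under strong convexity. The recent papers [2, 3] assume strong monotonicity. These models include features that we do not treat, such as time-dependent laws.

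(iii) A monotone operator is multivalued only on a null set [21], and in fact only within countably many Lipschitz hypersurfaces [20]. Bounded solution sets of $P_0$ problems are connected [8, 10]. For Lipschitz $F$, connectedness and the area formula give uniqueness for almost every right-hand side. That argument covers neither continuous $F$ nor singular noise.

Our starting point, Theorem 3.2, shows that a continuous $P_0$ problem has multiple solutions only on sets that are, block by block, multiplicity sets of monotone operators. To our knowledge this is new. It leads to the noise condition (H4), which requires neither additivity nor a density and is void for $P$-functions. Under (H4) and the structural, Lipschitz and growth assumptions (H1)–(H3), we prove the following.

- A classical solution exists, and the state of every weak solution is $C^1$ (Theorem 3.3).
- For additive noise, (H4) characterizes the laws for which all such problems have classical solutions (Theorem 3.4).
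- The unregularized schemes of [11] converge to the solution set, together with their derivatives, whichever scenario solutions are selected (Theorems 4.3 and 4.6). Thus the strong convergence assumed in [11] becomes a conclusion. Under an exponential moment, the exponential estimate of [11] extends to continuous $P_0$-functions.
- Under the quantitative condition (H5) and a Lipschitz mean field, the error is of order $h+v^{-1/2}$. No rate survives if Hölder continuity of $F$ is weakened to continuity (Theorem 4.4).

Compared with [11, Theorem 3.7], (H4) is an additional hypothesis. Theorem 3.4 shows that the stronger conclusion needs it.

**Example 1.1.** Let $n=1$, $K=[0,1]^2$, and let $\xi$ have the Cantor distribution. Take $f$ Lipschitz, $B$ constant, and

$$F(y)=(0,\;y_2-g(y_1)),\qquad G(t,x,\xi)=(\xi(2+\sin x)-1-t,\;-x),$$

where $g$ is any continuous function. Then (H1)–(H4) hold with $J=\{1\}$, although the noise is scalar, singular and multiplicative. The response jumps across $G_1=0$. For $g(s)=2s$, the operator is not monotone, and at $x=0$, $G_1=0$ the set $\Phi=\{(s,\min(2s,1)):0\le s\le1\}$ is not convex.

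Section 2 contains the tools. Section 3 treats existence and the sharpness of (H4), and Section 4 treats the two approximations.

## 2. Preliminaries

Throughout, $K=\prod_{\vartheta=1}^NK^\vartheta$, where each $K^\vartheta\subseteq\mathbb R^{m_\vartheta}$ is nonempty, closed and convex. We write $y_\vartheta$ for a block of $y$, $y_{-\vartheta}$ for the other blocks, and $y_J=(y_\vartheta)_{\vartheta\in J}$. The truncation $K_R$ is the product of the sets $K^\vartheta\cap\{\|y_\vartheta\|\le R\}$. For $p=(t,x)$ put $|p|=|t|+\|x\|$, and let $Q_r=\{p\in Q:\|x\|\le r\}$.

All data are Borel and all probability spaces are complete. Hence suprema of Borel functions over sections of Borel sets are measurable.

**Definition 2.1.** For $F:K\to\mathbb R^m$ put $\pi_\vartheta(y,y')=(y_\vartheta-y'_\vartheta)^T(F_\vartheta(y)-F_\vartheta(y'))$. As in [9], $F$ is

- a *$P_0$-function* if for all $y\ne y'$ some block satisfies $y_\vartheta\ne y'_\vartheta$ and $\pi_\vartheta(y,y')\ge0$;
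- a *$P$-function* if $\max_\vartheta\pi_\vartheta(y,y')>0$ for all $y\neq y'$;
- a *uniform $P$-function* with modulus $\eta>0$ if $\max_\vartheta\pi_\vartheta(y,y')\ge\eta\|y-y'\|^2$ for all $y,y'$.

For $J\subseteq\{1,\dots,N\}$, let $\mathcal C_J(K)$ be the set of continuous $P_0$-functions such that $\max_\vartheta\pi_\vartheta(y,y')>0$ whenever $y\ne y'$ and $y_J=y'_J$. It carries the topology of locally uniform convergence.

For $J=\{1,\dots,N\}$ this class consists of all continuous $P_0$-functions. For $J=\emptyset$ it consists of all continuous $P$-functions.

Write $S(F,q)=\mathbf{SOL}(K,q+F)$. Since $K$ is a product, any $y\in S(F,q)$ and $y'\in S(F,q')$ satisfy

$$\pi_\vartheta(y,y')+(y_\vartheta-y'_\vartheta)^T(q_\vartheta-q'_\vartheta)\le0\qquad\text{for every }\vartheta.\tag{2.1}$$

The next lemma collects standard facts (cf. [8–10]). We include the short proofs.

**Lemma 2.2.** *Let $F$ be a continuous $P_0$-function.*

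*(a) If $K$ is compact and $\mu>0$, then $S(F+\mu\,\mathrm{id},q)$ is a single point $y^\mu(q)$, which is continuous in $q$. If $q_{-\vartheta}=q'_{-\vartheta}$, then $(y^\mu_\vartheta(q)-y^\mu_\vartheta(q'))^T(q_\vartheta-q'_\vartheta)\le0$.*

*(b) If $K$ is compact, then $S(F,q)$ is nonempty, compact and connected.*

*(c) If $\emptyset\ne S(F,q)\subseteq\{\|y\|<R\}$, then $S(F,q)=\mathbf{SOL}(K_R,q+F)$.*

*Proof.* (a) Solutions exist because $K$ is compact and convex. The map $F+\mu\,\mathrm{id}$ is a $P$-function, so (2.1) gives uniqueness. Compactness and uniqueness give continuity. If $q_{-\vartheta}=q'_{-\vartheta}$ and the two solutions differ, then by (2.1) the block with positive product must be $\vartheta$. The inequality now follows from (2.1).

(b) Only connectedness needs proof. The set $C_\mu=\{y^\mu(q-\mu a):a\in K\}$ is connected. It contains $S(F,q)$, because $y^\mu(q-\mu a)=a$ for $a\in S(F,q)$. If two disjoint open sets separated $S(F,q)$, each $C_\mu$ would have a point outside their union. A cluster point of these points as $\mu\downarrow0$ would lie in $S(F,q)$, a contradiction.

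(c) By convexity, the two problems have the same solutions in $\{\|y\|<R\}$. So $S(F,q)$ is a nonempty, open and closed subset of the connected set $\mathbf{SOL}(K_R,q+F)$. ∎

**Definition 2.3.** A set $A\subseteq\mathbb R^k$ is *thin* if some monotone operator $M:\mathbb R^k\rightrightarrows\mathbb R^k$ has at least two values at every point of $A$. A probability measure on $\mathbb R^k$ is *diffuse* if it vanishes on all thin Borel sets.

**Lemma 2.4** ([20]). *Every thin set is covered by countably many Lipschitz hypersurfaces (points, if $k=1$).*

Hence every law that vanishes on Lipschitz hypersurfaces is diffuse. This includes every law with a density. On $\mathbb R$, diffuse means atomless, because singletons are thin.

**Lemma 2.5** (boundary bumping, [15, Chapter V]). *Let $S\subset\mathbb R^m$ be compact and connected, with more than one point. For $y\in S$ and $\delta>0$, the component of $y$ in $\{z\in S:\|z-y\|\le\delta\}$ has more than one point.*

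**Lemma 2.6** ([19, Corollary 19.35]). *Let $\mathcal H$ be a uniformly bounded class of measurable functions. Suppose that, for every $\varepsilon\in(0,1]$, it is covered by at most $a\varepsilon^{-b}$ brackets $[g^-,g^+]$ with $\mathbb E(g^+-g^-)^2\le\varepsilon^2$. Then, for independent copies $\xi_l$ of $\xi$ and a constant $C$ independent of $v$,*

$$\mathbb E\sup_{g\in\mathcal H}\Big|\frac1v\sum_{l=1}^vg(\xi_l)-\mathbb Eg(\xi)\Big|\le Cv^{-1/2}.$$

**Definition 2.7.** A pair $(x,y)$ is a *weak solution* of (1.1) if $x$ is absolutely continuous, $x(0)=x_0$, $y$ is jointly measurable, and for almost all $t$ the equation holds and the inclusion holds almost surely. It is *classical* if moreover $x\in C^1$, both relations hold for every $t$, and $t\mapsto y(t,\xi)$ is continuous in mean.

## 3. Existence of solutions

We assume that there are a set $J\subseteq\{1,\dots,N\}$ and a Borel function $\Lambda:\Xi\to[1,\infty)$ with $\mathbb E\Lambda^2<\infty$ such that the following conditions hold.

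**(H1)** $F(\xi,\cdot)\in\mathcal C_J(K)$ for every $\xi$.

**(H2)** $f$ is Lipschitz, $B(\cdot,\xi)$ and $G(\cdot,\xi)$ are $\Lambda(\xi)$-Lipschitz on $Q$, and $\|B(p,\xi)\|\le\Lambda(\xi)$.

**(H3)** $\Phi(t,x,\xi)$ is nonempty, and its points satisfy $\|y\|\le\Lambda(\xi)(1+\|x\|)$.

**(H4)** For every $p\in Q$ and $\vartheta\in J$, the conditional law of $G_\vartheta(p,\xi)$, given $F(\xi,\cdot)$ and $G_{-\vartheta}(p,\xi)$, is almost surely diffuse.

**Remark 3.1.** Condition (H2) is (A₂)–(A₃) of [11] with random constants allowed. Condition (H3) is a global form of the growth bounds (3.9) and (4.6) used there. It holds for bounded $K$, after enlarging $\Lambda$. Condition (H4) holds if $G(p,\xi)$ has a density given $F(\xi,\cdot)$. For scalar blocks and deterministic $F$, it also holds if the coordinates of $G(p,\xi)$ are independent and atomless.

Call $A\subseteq\mathcal C_J(K)\times\mathbb R^m$ *thin in block $\vartheta$* if $\{q_\vartheta:(F,q)\in A\}$ is thin for every fixed $F$ and $q_{-\vartheta}$.

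**Theorem 3.2.** *The set*

$$\mathcal D=\{(F,q)\in\mathcal C_J(K)\times\mathbb R^m:\ S(F,q)\text{ has more than one point}\}$$

*is covered by countably many Borel sets, each of which is thin in some block $\vartheta\in J$.*

*Proof.* Two solutions on $K$ are also solutions on $K_R$ for a large integer $R$, and restriction to $K_R$ is continuous. We may therefore assume that $K$ is compact. Then $\mathcal D$ is an $F_\sigma$ set, because the sets $\{\operatorname{diam}S(F,q)\ge1/j\}$ are closed.

We use induction on $d=\sum_{\vartheta\in J}m_\vartheta$. By (2.1), two distinct solutions differ in a block of $J$. In particular, $\mathcal D=\emptyset$ when $d=0$. Let $d\ge1$.

*Step 1. Slices.* Call $e\in\mathbb Q^m\setminus\{0\}$ *admissible* if it is supported in one block of $J$. We identify it with that block when convenient. For admissible $e$ and rational $s$, put $K(e,s)=\{y\in K:e^Ty=s\}$. Let $\mathcal D(e,s)$ be the $F_\sigma$ set of pairs $(F,q)$ for which $\mathbf{SOL}(K(e,s),q+F)$ has more than one point.

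A nonempty slice is again a product of convex sets. Translate it into $e^\perp$, and replace $F$ and $q$ by their orthogonal projections onto $e^\perp$. This changes neither the variational inequality nor the products $\pi_\vartheta$. It defines a continuous map to problems of the same type with $d-1$ in place of $d$; a block of dimension zero is deleted.

Preimages under this map preserve thinness in a block. This is clear for blocks other than that of $e$. In the block of $e$, it holds because a monotone operator on a subspace, composed with the orthogonal projection onto that subspace, is monotone. By induction, the countable union

$$\mathcal D'=\bigcup_{e,s}\mathcal D(e,s)$$

has a cover of the required kind.

For $\vartheta\in J$, let $\mathcal D_\vartheta$ be the Borel set of pairs $(F,q)\notin\mathcal D'$ for which $y_\vartheta$ is not constant on $S(F,q)$. These sets cover $\mathcal D\setminus\mathcal D'$. It remains to show that $\mathcal D_\vartheta$ is thin in block $\vartheta$.

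*Step 2. A monotone operator.* Fix $\vartheta$, $F$ and $q_{-\vartheta}$. Write $S(u)$ and $y^\mu(u)$ for the solution set and the regularized solution when $q_\vartheta=u$. By [17, Theorem 4.18], the graphs of $y^\mu$ converge in the Painlevé–Kuratowski sense along some sequence $\mu\downarrow0$. Their limit $\mathcal G$ is closed, and it has a point over every $u$ because $K$ is compact. Passing to the limit in the regularized problem and in Lemma 2.2(a) gives

$$y\in S(u),\qquad (u-u')^T(y_\vartheta-y'_\vartheta)\le0\qquad\text{for }(u,y),(u',y')\in\mathcal G.\tag{3.1}$$

Thus $M(u)=\{-y_\vartheta:(u,y)\in\mathcal G\}$ is monotone.

We need an intermediate value property. Fix $u$, a vector $e\neq0$ in block $\vartheta$, and a compact interval $I$ in the interior of $e^TK$. We claim that there is $\tau_1>0$ such that

$$\text{for each }s\in I\text{ there are }|\tau|\le\tau_1\text{ and }z\text{ with }(u+\tau e,z)\in\mathcal G,\quad e^Tz=s.\tag{3.2}$$

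Indeed, the variational inequality gives $\tau e^T(w-y^\mu(u+\tau e))\ge-C$ for all $w\in K$, with $C$ independent of $\tau$ and $\mu\le1$. So for large $\tau_1$, the continuous function $\tau\mapsto e^Ty^\mu(u+\tau e)$ lies below $I$ at $\tau_1$ and above $I$ at $-\tau_1$. It takes the value $s$ in between. A cluster point as $\mu\downarrow0$ gives (3.2).

We show that $M(u)$ has two values whenever the pair $(F,q)$ with $q_\vartheta=u$ lies in $\mathcal D_\vartheta$. Suppose instead that $M(u)=\{-\bar w\}$, and write $S=S(u)$.

*Step 3. A solution that persists in many directions.* Some coordinate vector $e_0$ of block $\vartheta$ is nonconstant on $S$ as a linear functional. By Lemma 2.2(b), $e_0^TS$ is a nondegenerate interval. Choose a rational $s_0\ne e_0^T\bar w$ in its interior. After changing the signs of $e_0$ and $s_0$ if necessary, we have $s_0>e_0^T\bar w$. Since $(F,q)\notin\mathcal D'$, exactly one point $y\in S$ satisfies $e_0^Ty=s_0$.

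Let $C_k$ be the component of $y$ in $\{z\in S:\|z-y\|\le1/k\}$. By Lemma 2.5 it contains other points, so $e_0$ is nonconstant on $C_k$. The linear functionals that are constant on $C_k$ form a subspace, and these subspaces increase with $k$. Their union $V$ is therefore a subspace not containing $e_0$. Consequently, every admissible $e$ in block $\vartheta$ that is close enough to $e_0$ satisfies

$$e\notin V,\qquad e^Ty>e^T\bar w,\qquad e^Ty\in\operatorname{int}(e^TK).$$

Fix such an $e$. Each $e^TC_k$ is a nondegenerate interval, so we can choose $y^k\in C_k$ with $s_k=e^Ty^k$ rational. Then $y^k\to y$. For large $k$, (3.2) gives bounded numbers $\tau_k$ and points $z^k$ with $(u+\tau_ke,z^k)\in\mathcal G$ and $e^Tz^k=s_k$.

Adding a multiple of $e$ to $q$ does not change the problem on $K(e,s_k)$. Hence both $z^k$ and $y^k$ solve that problem, and $z^k=y^k$. In the limit along a subsequence, $(u+\tau e,y)\in\mathcal G$ for some $\tau$. By (3.1), $\tau e^T(y_\vartheta-\bar w)\le0$, so $\tau\le0$. Also $\tau\ne0$, because $y_\vartheta\ne\bar w$.

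Let $\mathcal N$ be the normal cone of $K^\vartheta$ at $y_\vartheta$, and put $\nu=-u-F_\vartheta(y)$. Since $y\in S(u)\cap S(u+\tau e)$, both $\nu$ and $\nu+|\tau|e$ belong to $\mathcal N$. Apply this to finitely many vectors $e$ whose convex hull is a neighborhood of $e_0$ in $\mathbb R^{m_\vartheta}$. By convexity,

$$\nu+ce_0\in\operatorname{int}\mathcal N\qquad\text{for some }c>0.\tag{3.3}$$

*Step 4. Contradiction.* Take points $y'\in S$ with $e_0^Ty'>s_0$ and $e_0^Ty'\to s_0$. By compactness and the uniqueness of $y$ at level $s_0$, they converge to $y$. The vector $\nu'=-u-F_\vartheta(y')$ is normal to $K^\vartheta$ at $y'_\vartheta$. By (3.3) and continuity of $F$, eventually $\nu'+ce_0\in\mathcal N$. Monotonicity of the normal cone then gives $ce_0^T(y-y')\ge0$, which contradicts $e_0^Ty'>s_0$. ∎

The map $\Phi$ has a Borel graph and nonempty compact values, so it has a Borel selection $\bar y$ [12, Theorem 18.18]. Define the *mean field*

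$$\Gamma(p)=\mathbb E\big(B(p,\xi)\bar y(p,\xi)\big).$$

**Theorem 3.3.** *Suppose (H1)–(H4) hold. For every $p\in Q$, the set $\Phi(p,\xi)$ is almost surely a singleton, and $\Gamma$ is continuous. Problem (1.1) has a classical solution on $[0,T]$. Every weak solution becomes classical after $y$ is changed on a null set.*

*Proof.* Let $A$ be one of the Borel sets in Theorem 3.2, thin in block $\vartheta\in J$. Condition on $F(\xi,\cdot)$ and $G_{-\vartheta}(p,\xi)$. By (H4), the pair $(F(\xi,\cdot),G(p,\xi))$ lies in $A$ with probability zero. This proves the first assertion.

Fix $r>0$ and $p\in Q_r$. Put

$$U(p,\delta)=\{p'\in Q_r:|p'-p|\le\delta\},\qquad W_{p,\delta}(\xi)=\operatorname{diam}\bigcup_{p'\in U(p,\delta)}\Phi(p',\xi).$$

The map $\Phi(\cdot,\xi)$ is locally bounded and has a closed graph. Hence $W_{p,\delta}\to0$ almost surely as $\delta\downarrow0$. Moreover $W_{p,\delta}\le2\Lambda(1+r)$.

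The set $\{B(p',\xi)y:p'\in U(p,\delta),\ y\in\Phi(p',\xi)\}$ has diameter at most

$$O_{p,\delta}=\Lambda W_{p,\delta}+2\Lambda^2(1+r)\delta.$$

Dominated convergence gives

$$\mathbb E\,O_{p,\delta}\to0\qquad(\delta\downarrow0).\tag{3.4}$$

Thus $\Gamma$ is continuous, and $p\mapsto\bar y(p,\xi)$ is continuous in mean. Since $f+\Gamma$ has linear growth, Peano's theorem gives a $C^1$ solution on $[0,T]$ of

$$\dot x=f(t,x)+\Gamma(t,x),\qquad x(0)=x_0.\tag{3.5}$$

Together with $y(t,\xi)=\bar y(t,x(t),\xi)$, it is a classical solution of (1.1).

Conversely, a weak solution satisfies $y(t,\xi)=\bar y(t,x(t),\xi)$ almost surely for almost every $t$. Its state therefore solves (3.5) and is $C^1$. ∎

Condition (H4) cannot be weakened for this class of problems.

**Theorem 3.4.** *Fix the block dimensions, the set $J$, and a random vector $\xi$ in $\mathbb R^m$. The following are equivalent.*

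*(a) For every $\vartheta\in J$, the conditional law of the block $\xi_\vartheta$ given $\xi_{-\vartheta}$ is almost surely diffuse.*

*(b) Every problem (1.1) that satisfies (H1)–(H3), with deterministic $F$ and $G(t,x,\xi)=G^0(t,x)+\xi$, has a classical solution.*

*Proof.* Thinness is invariant under translation, so (a) implies (b) by Theorem 3.3. Suppose that (a) fails in block $\vartheta$. Put $k=m_\vartheta$, and let $\mu_u$ be the conditional law of $\xi_\vartheta$ given $\xi_{-\vartheta}=u$.

Let $\mathcal M$ be the closed convex set of monotone 1-Lipschitz maps in the Polish space $C(\mathbb R^k;\mathbb R^k)$. For $H\in\mathcal M$, let $\Sigma_H$ be the set of $a$ for which $a+H(w)=0$ has at least two solutions $w$.

Every thin set lies in some $\Sigma_H$. Indeed, take its operator $M$ and a maximal monotone extension $\widetilde M$ of $w\mapsto-M(-w)$. By Minty's theorem, $H=(\mathrm{id}+\widetilde M)^{-1}$ belongs to $\mathcal M$, and it equals $-a$ on $-a+\widetilde M(-a)$.

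The set $\{(H,a):a\in\Sigma_H\}$ is $F_\sigma$. Hence $\{(u,H):\mu_u(\Sigma_H)>0\}$ is Borel, and its projection has positive measure for the law of $\xi_{-\vartheta}$. The Jankov–von Neumann theorem [12, Theorem 18.1] gives a measurable selection $u\mapsto H_u$ on this projection. By Lusin's theorem, its restriction to some compact set of positive measure is continuous. Dugundji's theorem [7] extends this restriction to a continuous map from $\mathbb R^{m-k}$ into the convex set $\mathcal M$. Define

$$F_\vartheta(y)=H_{-y_{-\vartheta}}(y_\vartheta),\qquad F_{-\vartheta}(y)=y_{-\vartheta}.$$

With positive probability, $\xi+F(y)=0$ has two solutions that differ in block $\vartheta$. Choose $K=[-R,R]^m$ so large that, with positive probability, it contains two such solutions. If $y_{-\vartheta}\neq y'_{-\vartheta}$, then some block product is positive. Otherwise $\pi_\vartheta(y,y')\ge0$. Therefore $F\in\mathcal C_J(K)$. For some coordinate vector $e$ of block $\vartheta$,

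$$a_+:=\mathbb E\max e^TS(F,\xi)>a_-:=\mathbb E\min e^TS(F,\xi).$$

Take $n=1$, $f=0$, $B=e^T$ and $G=\xi+(t-T/2)e$. Then (H1)–(H3) hold. The blocks $y_{-\vartheta}$ of a scenario solution are determined by $\xi$ alone. So (2.1) and the monotonicity of $H_u$ give

$$(t-T/2)\,e^T(y-y')\le0\qquad\text{for }y\in\Phi(t,x,\xi),\ y'\in S(F,\xi).$$

Every weak solution thus has $\dot x\ge a_+$ almost everywhere before $T/2$, and $\dot x\le a_-$ almost everywhere after it. Its state is not $C^1$, so (b) fails. ∎

The trajectory need not be unique under (H1)–(H4).

**Example 3.5.** Take $K=[0,1]$, $F=0$, $G=\xi-x$, $B=1$, $f=0$ and $x_0=0$, where $\sqrt\xi$ is uniform on $[0,1]$. Then $\Gamma(x)=\sqrt x$ on $[0,1]$, and both $0$ and $t^2/4$ are solutions for $T\le2$.

**Proposition 3.6.** *Suppose (H1)–(H4) hold. In each of the following cases, $\Gamma$ is locally Lipschitz and the solution is unique.*

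*(a) $F(\xi,\cdot)$ is a uniform $P$-function with modulus $\eta(\xi)$, and $\mathbb E(\Lambda^2/\eta)<\infty$.*

*(b) $K$ is bounded, $\Lambda$ is constant, and $\xi=(\xi',\zeta)$ with $\zeta\sim N(0,\sigma^2I)$, $\sigma>0$, independent of $\xi'$. Moreover $G=G^0(p,\xi')+\zeta$, and $B$ and $F$ do not depend on $\zeta$.*

*Proof.* In case (a), (2.1) gives $\|\bar y(p,\xi)-\bar y(p',\xi)\|\le\Lambda|p-p'|/\eta$.

In case (b), choose a Borel selection $s(\xi',q)\in S(F(\xi',\cdot),q)$. Then $\Gamma(p)=\mathbb E[B(p,\xi')s(\xi',G^0(p,\xi')+\zeta)]$. The densities of $N(a,\sigma^2I)$ and $N(a',\sigma^2I)$ are within $\|a-a'\|/\sigma$ of each other in $L^1$. Hence

$$\|\Gamma(p)-\Gamma(p')\|\le\Lambda(1+\Lambda/\sigma)\max_{y\in K}\|y\|\;|p-p'|.$$

In both cases, uniqueness follows from (3.5) and Gronwall's lemma. ∎

## 4. Discrete approximation

Throughout this section (H1)–(H4) hold, and $\xi_1,\xi_2,\dots$ are independent copies of $\xi$. Choose $\rho_f$ with $\|f(t,x)\|\le\rho_f(1+\|x\|)$, and put

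$$c_0=\rho_f+\mathbb E\Lambda^2+1,\qquad r=(1+\|x_0\|)e^{2c_0T},\qquad \mathcal A_v=\Big\{\frac1v\sum_{l=1}^v\Lambda(\xi_l)^2\le\mathbb E\Lambda^2+1\Big\}.$$

Let $\mathcal X^*$ be the set of solutions of (3.5). The error and the residual of a path $x$ are

$$\operatorname{err}(x)=\inf_{x^*\in\mathcal X^*}\big(\|x-x^*\|_{L^\infty}+\|\dot x-\dot x^*\|_{L^\infty}\big),\qquad \operatorname{res}(x)=\|\dot x-f(\cdot,x)-\Gamma(\cdot,x)\|_{L^\infty}.$$

The positive constants $C$ and $c$ depend only on the data. For explicit rates we use one more condition.

**(H5)** $\Lambda$ is constant, and one of the following holds.

(a) $F(\xi,\cdot)$ is a uniform $P$-function with a modulus independent of $\xi$.

(b) All blocks are scalar, and there are $\alpha,\beta\in(0,1]$ and $\rho>0$ with two properties. First, $F(\xi,\cdot)$ is $\alpha$-Hölder on bounded sets, uniformly in $\xi$. Second, for all $p$ and $i\le m$, the conditional law of $G_i(p,\xi)$ given $F(\xi,\cdot)$ and $G_{-i}(p,\xi)$ almost surely gives mass at most $\rho\ell^\beta$ to every interval of length $\ell$.

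### 4.1. Convergence analysis of sample average approximation

Define the set-valued sample field and its deviation by

$$\Gamma^v(p)=\Big\{\frac1v\sum_{l=1}^vB(p,\xi_l)y^l:\ y^l\in\Phi(p,\xi_l)\Big\},\qquad \Delta_v=\sup_{p\in Q_r}\ \sup_{u\in\Gamma^v(p)}\|u-\Gamma(p)\|.$$

The empirical law has atoms, and $\Gamma^v$ can have nonconvex values. We therefore consider the relaxed SAA problem

$$\dot x\in f(t,x)+\operatorname{conv}\Gamma^v(t,x),\qquad x(0)=x_0.\tag{4.1}$$

Its right-hand side is upper semicontinuous, with nonempty compact convex values and linear growth. Hence it has solutions on $[0,T]$ [1, 16]. Every weak solution of the unrelaxed SAA problem solves (4.1), so the estimates below apply to those as well.

Uniform laws of large numbers can fail for set-valued maps [18]. Here (3.4) makes the classical bracketing argument available.

**Proposition 4.1.** *(i) Almost surely, $\Delta_v\to0$ and $\mathcal A_v$ occurs for all large $v$.*

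*(ii) If $\mathbb Ee^{a\Lambda^2}<\infty$ for some $a>0$, then for every $\varepsilon>0$ there are $L,\kappa>0$ such that $\mathbb P(\Delta_v>\varepsilon)+\mathbb P(\mathcal A_v^c)\le Le^{-\kappa v}$ for all $v$.*

*(iii) Under (H5), $\mathcal A_v$ always occurs, and $\mathbb P(\Delta_v>\varepsilon)\le Ce^{-cv\varepsilon^2}$ for all $v$ and $\varepsilon>0$.*

*Proof.* For compact $U\subseteq Q_r$ and $j\le n$, let $g^+_{j,U}(\xi)$ and $g^-_{j,U}(\xi)$ be the maximum and the minimum of $(B(p,\xi)y)_j$ over $p\in U$ and $y\in\Phi(p,\xi)$. Both are bounded in absolute value by $(1+r)\Lambda^2$.

Fix $\varepsilon'>0$. By (3.4), finitely many sets $U=U(p,\delta)$ with $\mathbb E(g^+_{j,U}-g^-_{j,U})\le\varepsilon'$ for all $j$ cover $Q_r$. Therefore

$$\Delta_v\le\sqrt n\,\Big(\varepsilon'+\max_{j,U,\pm}\Big|\frac1v\sum_{l=1}^vg^\pm_{j,U}(\xi_l)-\mathbb Eg^\pm_{j,U}\Big|\Big).$$

The strong law and Cramér's bound, applied to these finitely many variables and to $\Lambda^2$, give (i) and (ii).

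For (iii), we first show that there is $\gamma\in(0,1]$ with

$$\mathbb EW_{p,\delta}\le C\delta^\gamma\qquad(p\in Q_r,\ 0<\delta\le1).\tag{4.2}$$

Under (H5)(a), this follows from (2.1) with $\gamma=1$. Under (H5)(b), we condition on all coordinates but one, in the spirit of the isolation lemma [14].

Fix $R>\Lambda(1+r)$. For $A\subseteq\{1,\dots,m\}$ and $z\in K_R$, let

$$Y(A,z)=\bigcup_{\|q-G(p,\xi)\|_\infty\le\Lambda\delta}\mathbf{SOL}\big(\{y\in K_R:y_i=z_i\ \text{for }i\notin A\},\ q+F(\xi,\cdot)\big).$$

This set depends only on $F(\xi,\cdot)$ and on $G_i(p,\xi)$ for $i\in A$. It is compact and connected, being the image of a cube under an upper semicontinuous map with nonempty compact connected values (Lemma 2.2(b)). Let $b_j$ be the supremum of $\mathbb E\operatorname{diam}Y(A,z)$ over $|A|=j$ and $z\in K_R$. Then $b_0=0$ and $\mathbb EW_{p,\delta}\le b_m$.

Let $|A|=j$ and $i\in A$, and let $s$ be interior to the $i$th factor of $K_R$. Write $Y'=Y(A\setminus\{i\},z')$, where $z'$ is $z$ with its $i$th coordinate replaced by $s$. Suppose that some $y\in Y(A,z)$ has $y_i=s$. Then $y\in Y'$ and $|G_i(p,\xi)+F_i(\xi,y)|\le\Lambda\delta$.

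So $G_i(p,\xi)$ lies in an interval of length at most $2\Lambda\delta+C(\operatorname{diam}Y')^\alpha$, and this interval is determined by $F(\xi,\cdot)$ and $G_{-i}(p,\xi)$. By (H5)(b) and Jensen's inequality, this event has probability at most $C(\delta+b_{j-1}^\alpha)^\beta$.

Each coordinate projection of $Y(A,z)$ is an interval, so integrating over $s$ bounds its mean length. Summing over $i$ gives

$$b_j\le C(\delta+b_{j-1}^\alpha)^\beta.$$

This proves (4.2) with $\gamma=\alpha^{m-1}\beta^m$.

Since the functions $g^\pm_{j,U}$ are uniformly bounded, (4.2) gives $\mathbb E(g^+_{j,U}-g^-_{j,U})^2\le C\delta^\gamma$ for $U=U(p,\delta)$. At most $C\delta^{-n-1}$ such sets are needed to cover $Q_r$. Thus Lemma 2.6 applies to the class of all $g^\pm_{j,\{p\}}$, whose means are $\Gamma_j(p)$. It yields $\mathbb E\Delta_v\le Cv^{-1/2}$.

Changing one sample changes $\Delta_v$ by at most $2(1+r)\Lambda^2/v$. The bounded differences inequality therefore proves (iii) for $\varepsilon\ge2\mathbb E\Delta_v$. For smaller $\varepsilon$, the product $v\varepsilon^2$ is bounded, and it suffices to enlarge $C$. ∎

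**Lemma 4.2.** *Consider absolutely continuous paths with $x(0)=x_0$ and $\|x\|_{L^\infty}\le r$. For every $\varepsilon>0$ there is $\delta>0$ such that $\operatorname{res}(x)\le\delta$ implies $\operatorname{err}(x)\le\varepsilon$. If $\Gamma$ is Lipschitz on $Q_r$, then $\operatorname{err}(x)\le C\operatorname{res}(x)$.*

*Proof.* A sequence of such paths with residuals tending to zero is equi-Lipschitz. By the Arzelà–Ascoli theorem, a subsequence converges uniformly to some $x^*$. Since $f+\Gamma$ is uniformly continuous on $Q_r$, the derivatives converge in $L^\infty$ to $(f+\Gamma)(\cdot,x^*)$. Hence $x^*\in\mathcal X^*$, and the errors tend to zero along this subsequence. This proves the first assertion. The second follows from Gronwall's lemma, since all elements of $\mathcal X^*$ are bounded by $r$. ∎

**Theorem 4.3.** *Suppose (H1)–(H4) hold, and let $E_v$ be the supremum of $\operatorname{err}(x)$ over all solutions of (4.1).*

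*(i) $E_v\to0$ almost surely.*

*(ii) If $\mathbb Ee^{a\Lambda^2}<\infty$ for some $a>0$, then for every $\varepsilon>0$ there are $L,\kappa>0$ such that, for every $v$, we have $E_v\le\varepsilon$ with probability at least $1-Le^{-\kappa v}$.*

*(iii) If (H5) holds and $\Gamma$ is Lipschitz on $Q_r$, then $E_v\le\varepsilon$ with probability at least $1-Ce^{-cv\varepsilon^2}$, for all $v$ and $\varepsilon>0$.*

*Proof.* On $\mathcal A_v$, every solution satisfies $\|\dot x\|\le c_0(1+\|x\|)$, and so it is bounded by $r$. Balls are convex, so $\operatorname{res}(x)\le\Delta_v$. Apply Proposition 4.1 and Lemma 4.2. ∎

In (iii), Hölder continuity cannot be replaced by continuity.

**Theorem 4.4.** *Let $\varepsilon_v\downarrow0$. There is a problem with $n=1$, $m=2$ and Lipschitz $\Gamma$ that satisfies (H1)–(H4), and (H5) in form (b) except for the Hölder continuity of $F$, such that almost surely the following holds. For infinitely many $v$, every solution of (4.1) has uniform distance at least $\varepsilon_v$ from the unique solution $x^*$.*

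*Proof.* Let $\xi=(\zeta,\zeta')$ be uniform on $[0,1]^2$, and take $K=\mathbb R^2$, $T=1$ and $x_0=0$. Put

$$g(s)=\sum_{k\ge1}a_k\sin(\lambda_ke^s),\qquad a_k=20^{-k},$$

with frequencies $\lambda_k$ to be chosen. Define

$$F(y)=(y_1,\ y_2-g(y_1)),\qquad G=-(x+\zeta,\ \zeta'),\qquad B=(0,1).$$

Then $F$ is a continuous $P$-function, and the response is $By=g(x+\zeta)+\zeta'$. Its mean $\Gamma(x)=\frac12+\int_x^{x+1}g$ is Lipschitz. With $f(t,x)=t-\Gamma(x)$, the stated hypotheses hold and $x^*(t)=t^2/2$. Problem (4.1) becomes $\dot x=t+D_v(x)$, where $D_v=\Gamma^v-\Gamma$ is continuous.

We choose $v_k$ and $\lambda_k$ recursively. Given $\lambda_1,\dots,\lambda_{k-1}$, take $v_k>v_{k-1}$ with $\varepsilon_{v_k}\le a_k^2/16$. By the uniform law of large numbers, we may also require the following with probability at least $1-2^{-k}$: the contribution to $D_{v_k}$ of $\zeta'$ and the first $k-1$ terms of $g$ is at most $a_k/10$ on $[0,1]$.

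The numbers $e^{\zeta_1},\dots,e^{\zeta_{v_k}}$ are almost surely rationally independent. By Kronecker's theorem, the corresponding linear flow on the torus is minimal. Hence every sufficiently long interval contains a number $s$ with $\sin(se^{\zeta_l})<-0.9$ for all $l\le v_k$. We can thus choose $\lambda_k$ so large that, with probability at least $1-2^{-k}$, some $\hat x\in(0,a_k^2/16)$ satisfies

$$\sin(\lambda_ke^{\hat x+\zeta_l})<-0.9\qquad(l\le v_k).$$

By the Riemann–Lebesgue lemma, we may also require $|\mathbb E\sin(\lambda_ke^{x+\zeta})|\le0.1$ on $[0,1]$.

By the Borel–Cantelli lemma, almost surely both events occur for all large $k$. The later terms of $g$ contribute at most $2a_k/19$, so

$$D_{v_k}(\hat x)\le\big(0.1-0.9+0.1+\tfrac2{19}\big)a_k<-a_k/2.$$

The velocity at $\hat x$ is therefore negative for $t\le a_k/2$, and no solution reaches $\hat x$ by that time. Hence $x(a_k/2)<a_k^2/16$, whereas $x^*(a_k/2)=a_k^2/8$. ∎

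### 4.2. Convergence analysis of time-stepping approximation

Let $T/h$ be an integer, $t_i=ih$ and $\theta\in[0,1]$. The implicit scheme of [11] is

$$
\begin{cases}
x_{i+1}=x_i+h\Big[f\big(t_{i+1},\theta x_i+(1-\theta)x_{i+1}\big)+\dfrac1v\displaystyle\sum_{l=1}^vB(t_i,x_i,\xi_l)\,y^l_{i+1}\Big],\\[2mm]
y^l_{i+1}\in\Phi(t_{i+1},x_{i+1},\xi_l),\qquad l=1,\dots,v.
\end{cases}\tag{4.3}
$$

Let $\hat x$ be the piecewise linear interpolant of any sequence satisfying (4.3). Let $\omega$ be the modulus of continuity of $\Gamma$ on $Q_r$.

**Proposition 4.5.** *Suppose that $\mathcal A_v$ occurs and $h\le1/(2c_0)$. Then every step of (4.3) is solvable, and every interpolant satisfies*

$$\|\hat x\|_{L^\infty}\le r,\qquad \operatorname{res}(\hat x)\le\Delta_v+Ch+\omega(Ch).$$

*Proof.* Given $x_i$, let $X$ be the ball $\{x:1+\|x\|\le2(1+\|x_i\|)\}$. Choose $R>2(1+\|x_i\|)\max_l\Lambda(\xi_l)$. For $x\in X$ and $\mu>0$, let $y^{l,\mu}(x)$ solve the scenario problem at $(t_{i+1},x,\xi_l)$ on $K_R$, with $F+\mu\,\mathrm{id}$ in place of $F$. By Lemma 2.2(a), it is continuous in $x$.

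Substitute $x$ and $y^{l,\mu}(x)$ for $x_{i+1}$ and $y^l_{i+1}$ on the right of (4.3), and project the result onto $X$. By Brouwer's theorem, this map has a fixed point.

Let $\mu\downarrow0$ along a subsequence. We obtain $x\in X$ and vectors $y^l$ satisfying the projected equation. By Lemma 2.2(c), $y^l\in\Phi(t_{i+1},x,\xi_l)$. By (H3), the vector being projected has norm at most

$$\|x_i\|+2hc_0(1+\|x_i\|)\le1+2\|x_i\|.$$

It already lies in $X$, so $x$ solves the step.

Every solution of a step satisfies

$$\|x_{i+1}-x_i\|\le hc_0\big(1+\max(\|x_i\|,\|x_{i+1}\|)\big).$$

Hence $1+\|x_{i+1}\|\le(1-hc_0)^{-1}(1+\|x_i\|)\le e^{2hc_0}(1+\|x_i\|)$. It follows that $\|x_i\|\le r$ and $\|x_{i+1}-x_i\|\le Ch$.

On $\mathcal A_v$, replacing $B(t_i,x_i,\xi_l)$ by $B(t_{i+1},x_{i+1},\xi_l)$ changes the average in (4.3) by at most $Ch$. The new average belongs to $\Gamma^v(t_{i+1},x_{i+1})$, so it is within $\Delta_v$ of $\Gamma(t_{i+1},x_{i+1})$. For $t\in(t_i,t_{i+1})$, moving the arguments of $f$ and $\Gamma$ to $(t,\hat x(t))$ costs at most $Ch+\omega(Ch)$. ∎

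**Theorem 4.6.** *Suppose (H1)–(H4) hold. Let $E_{v,h}$ be the supremum of $\operatorname{err}(\hat x)$ over all solutions of (4.3), with $E_{v,h}=\infty$ if there is none.*

*(i) Almost surely, $E_{v,h}\to0$ as $v\to\infty$ and $h\to0$, with no relation required between $v$ and $h$.*

*(ii) If $\mathbb Ee^{a\Lambda^2}<\infty$ for some $a>0$, then for every $\varepsilon>0$ there are $h_0,L,\kappa>0$ such that, for every $v$, we have $\sup_{h\le h_0}E_{v,h}\le\varepsilon$ with probability at least $1-Le^{-\kappa v}$.*

*(iii) Suppose that (H5) holds and $\Gamma$ is Lipschitz on $Q_r$. Then for every $v$ and $s>0$, with probability at least $1-e^{-s}$,*

$$E_{v,h}\le C\Big(h+\sqrt{\frac{1+s}{v}}\Big)\qquad\text{for all }h\le\frac1{2c_0}.$$

*Proof.* Given $\varepsilon$, take $\delta$ from Lemma 4.2, and choose $h_0\le1/(2c_0)$ with $Ch_0+\omega(Ch_0)\le\delta/2$. On $\mathcal A_v\cap\{\Delta_v\le\delta/2\}$, Proposition 4.5 gives $E_{v,h}\le\varepsilon$ for all $h\le h_0$. Parts (i) and (ii) now follow from Proposition 4.1.

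In case (iii), Lemma 4.2 and Proposition 4.5 give $E_{v,h}\le C(h+\Delta_v)$. Proposition 4.1(iii) completes the proof. ∎

**Remark 4.7.** The averaged response in (4.3) equals $\dot{\hat x}-f(\cdot,\hat x)+O(h)$. Theorem 4.6 therefore gives its uniform convergence along every uniformly convergent sequence of interpolants with $v\to\infty$ and $h\to0$. This is stronger than the $L^2$ convergence assumed in [11, Theorem 4.6].

Neither order in (iii) can be improved for this scheme. Take $K=\mathbb R$, $F=\mathrm{id}$, $G=-\xi$, $B=1$ and $f=t$, with $\xi$ uniform on $[0,1]$. Then

$$\hat x(T)-x^*(T)=\frac{Th}2+T\Big(\frac1v\sum_{l=1}^v\xi_l-\frac12\Big).$$
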